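# DICTIONARY BASED OUTLIER PURSUIT WITHOUT LOW RANK: A SHARP PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary based outlier pursuit has been observed to locate outliers exactly even when the inliers span the whole space. Existing guarantees cannot explain this, because they require the outliers to leave the inlier subspace. We prove that the convex program needs no low rank structure. For random data with any fixed fraction of outliers, we give an explicit interval of regularization parameters on which every minimizer has the correct column support. The result covers thin and fat dictionaries and Gaussian inliers of any rank and covariance. At full rank both endpoints of the interval are sharp. When inliers and outliers have equal energy and there are enough columns, the program succeeds whenever the inlier covariance is separated in nuclear norm from the frame operator of the dictionary. For tight frames and proportional dimensions, the separation it needs is optimal among all estimators, up to a constant.

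***Index Terms*—** robust PCA, outlier identification, phase transition, full rank background

## 1. INTRODUCTION

Consider a data matrix $M\in\mathbb R^{n_1\times n}$ of the form

$$M=L+DC, \tag{1}$$

where the dictionary $D\in\mathbb R^{n_1\times d}$ is known and $C$ is nonzero only on an unknown set $\mathcal I$ of $k$ columns, the *outliers*. The other $n_L=n-k$ columns are the *inliers*, and they span a subspace $\mathcal U$ of dimension $r$. To find $\mathcal U$ and $\mathcal I$, Li, Ren, Rambhatla, Xu and Haupt [1] introduced *Dictionary based Outlier Pursuit* (DOP). Its equality constrained form is

$$\min_C\ \|M-DC\|_*+\lambda\|C\|_{1,2}. \tag{2}$$

Their aim was to handle a high rank together with a constant fraction of outliers. Their theorem allows $k=O(n_L/r)$ and requires every outlier to lie outside $\mathcal U$. Their experiments show much more: DOP finds many outliers even when $r=n_1$, for both thin and fat dictionaries. In that regime every outlier lies in $\mathcal U$, and it is not evident what the program is detecting.

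**Our Approach:** Scale $D$ so that $\|D\|_F=1$, and give the column $m_j$ of $M$ the *score*

$$\pi_j=\|D^\top(MM^\top)^{-1/2}m_j\|.$$

Let $\lambda_-$ be the root mean square score of all columns, which always equals $n^{-1/2}$. Let $\lambda_+$ be the root mean square score of the outliers.

Our main result, Theorem 3.1, says that for random data DOP identifies $\mathcal I$ exactly when $\lambda_-<\lambda<\lambda_+$, up to a vanishing relative margin. At full rank it fails outside this interval. Theorem 4.1 shows that the width of the interval is governed by a divergence between the inlier covariance and $DD^\top$. So DOP detects a mismatch of covariances, of which low rank is one instance. Theorem 4.2 shows that, for tight frames and proportional dimensions, no estimator can work with a mismatch of smaller order.

The usual dual certificate is built on the tangent space of the low rank part, which at full rank is the whole matrix space. We work with Lagrange multipliers instead. We show that the dual solution is a Lipschitz function of the data, and we use a symmetry identity to prove that all outliers receive nearly equal multipliers.

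**Background:** For $D=I$, program (2) is Outlier Pursuit, due to Xu, Caramanis and Sanghavi [2] and to McCoy and Tropp [3]. The guarantees in [2], in [1] and in its journal version [4] allow $O(n/r)$ outliers. Zhang et al. [5] allow a constant fraction at rank $O(n/\log n)$ under further conditions. Other methods recover subspaces of high relative dimension [6, 7] or threshold leverage statistics [8]. All of these recovery guarantees need outliers outside $\mathcal U$. To our knowledge, Theorem 3.1 is the first exact support recovery theorem for (2) without that condition, even for $D=I$.

Part (iii) of Theorem 3.1 is a dictionary version of the leverage bound in [3, Theorem 3.2]. Kernel spectral methods are known to cluster, approximately, mixtures that differ only in covariance [9, 10]. The separation scale of Section 4 appears in [10] without its logarithm. The divergence in Theorem 4.1 and its lower bound come from quantum information theory [11]. The second moment calculation in Theorem 4.2 follows the approach of [12].

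**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, $\|C\|_{1,2}$ for the sum of the column norms, and $\operatorname{csupp}(C)$ for the set of nonzero columns. Lipschitz constants refer to the Frobenius norm. The constants $c,c_0,K,K_0,K_1>0$, and those hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$, depend only on the parameter $\kappa$ below. The value of $c$ may change between lines. "With high probability" (w.h.p.) means with probability $1-O(n^{-5})$.

## 2. PRELIMINARIES

Put $G=DD^\top$, so that $\operatorname{tr}G=1$, and let $s=\operatorname{rank}D$. Up to an unknown permutation of the columns, the data are

$$M=[Y,\ X],\qquad Y=\Sigma^{1/2}\Xi_0,\qquad X=\Sigma_1^{1/2}\Xi,\qquad \Sigma_1=\Sigma'+D\Gamma D^\top. \tag{3}$$

Here $Y$ holds the inliers, $X$ holds the outliers, and $0\preceq\Sigma'\preceq\Sigma$. When $\Xi_0,\Xi$ are standard Gaussian, this is (1) with inliers $\mathcal N(0,\Sigma)$, codes $\mathcal N(0,\Gamma)$, and background $\mathcal N(0,\Sigma')$ under each outlier. Gaussian noise can be included in $\Sigma$ and $\Sigma'$.

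All columns of $M-DC$ lie in $\operatorname{range}(\Sigma+G)$. We work in that space and call it $\mathbb R^p$, so $s\le p\le\min(n_1,r+d)$. Fix $\kappa\ge1$.

**Definition 2.1** (Regularity)**.** *A random matrix with $p$ rows is **regular** if it is within total variation distance $\kappa n^{-10}$ of a matrix $\Xi$ with exchangeable columns such that*

*(r1) $\kappa^{-1}nI\preceq\Xi\Xi^\top\preceq\kappa nI$ always;*

*(r2) $\mathbb P(|f(\Xi)-\mathbb Ef(\Xi)|>t)\le\kappa e^{-t^2/\kappa}$ for all 1-Lipschitz $f$ and all $t>0$.*

We use the following conditions.

(a1) $\|G\|\le\kappa/s$, $\ \|\Sigma'\|\le\kappa/s$, and $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$.

(a2) $\min(k,n_L)\ge\max(2p,\,n/\kappa)$.

(a3) $\Xi_0$ and $\Xi$ are independent and regular.

(a4) Either $\Xi_0$ is standard Gaussian, or $G\preceq\kappa\Sigma$ and $\|\Sigma\|\le\kappa/s$.

The condition on $G$ says that the stable rank of $D$ is comparable to its rank. No lower frame bound is needed. For Gaussian inliers and $\Sigma'=0$, the covariance $\Sigma$ is arbitrary.

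Under (a2), standard Gaussian matrices are regular after enlarging $\kappa$. Indeed, (r1) fails with probability at most $2e^{-cn}$ [13], and conditioning on it changes Gaussian concentration only by constants. The conditioned matrix is still invariant under right multiplication by orthogonal matrices.

Define

$$\sigma=\sqrt{ns},\qquad \eta=\sqrt{\frac{\log n}{s}},\qquad \lambda_-=\frac1{\sqrt n},\qquad \lambda_+^2=\frac1k\sum_{j\in\mathcal I}\pi_j^2 .$$

Since $\sum_{j=1}^n\pi_j^2=\operatorname{tr}G=1$, we have $\lambda_+\le k^{-1/2}$.

We record some consequences of (r2). Let $f$ be Lipschitz on the set (r1); it extends to all matrices with the same constant. Then $\|f\|_{L^6}\le\|f\|_{L^2}+O(\operatorname{Lip}f)$. If $f\ge0$, then $f-\|f\|_{L^2}$ has $L^2$ norm $O(\operatorname{Lip}f)$, and with probability $1-O(n^{-20})$,

$$\big|f-\|f\|_{L^2}\big|\lesssim\operatorname{Lip}(f)\sqrt{\log n}. \tag{4}$$

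We apply (4) to $O(n^2\log n)$ functions in total, so all of these applications hold together w.h.p.

## 3. THEORETICAL GUARANTEES

### 3.1. Recovery at Every Rank

**Theorem 3.1.** *There are constants $c_0,K_0$ with the following property. Assume (a1)–(a4) and $\eta\le c_0$, and put $\delta=K_0\eta/\sqrt n$. For each fixed $\lambda>0$, the following statements hold w.h.p.*

*(i) If $\lambda_-+\delta\le\lambda\le\lambda_+-\delta$, then every minimizer $\widehat C$ of (2) has $\operatorname{csupp}(\widehat C)=\mathcal I$. The remaining columns of $M$ span $\mathcal U$.*

*(ii) If $\lambda\ge\lambda_++\delta$, then no minimizer has column support $\mathcal I$.*

*(iii) If $\lambda<\lambda_-$ and $\operatorname{range}(D)\subseteq\mathcal U$, then no minimizer has column support $\mathcal I$.*

The inclusion in (iii) is automatic at full rank. There the theorem locates both ends of the successful range of $\lambda$ to relative accuracy $O(\eta)$. The outlier fraction may be any constant in $(0,1)$. The lower endpoint, which is $\|D\|_F/\sqrt n$ before scaling, does not depend on $r$, $k$ or $\Sigma$.

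### 3.2. Proof of Theorem 3.1

At a cost of $O(n^{-10})$ in probability, assume that $\Xi_0$ and $\Xi$ themselves have exchangeable columns and satisfy (r1) and (r2). We condition on $Y$ until the inliers are treated at the end.

For $Q=[Q_0,Q_1]\in\mathbb R^{p\times n}$ with $\|Q\|\le1$, partitioned like $M$, put

$$V=\Sigma_1^{1/2}Q_1,\qquad Z=D^\top Q_1=[z_j]_{j\in\mathcal I}.$$

Then $\|Z\|_F\le1$ and $\|Z\|,\|V\|\lesssim s^{-1/2}$. Since $G\preceq\kappa\Sigma_1$, the matrix $Z$ is a $\sqrt\kappa$-Lipschitz function of $V$. For $w\in[0,\infty)^{\mathcal I}$ define the Lagrangian

$$\mathcal F(Q,w)=\langle Q,M\rangle-\frac12\sum_{j\in\mathcal I}w_j\big(\|z_j\|^2-\lambda^2\big).$$

Let $W=\operatorname{diag}(w)$ and $\widehat L=[Y,\ X-GQ_1W]$, which is the gradient of $\mathcal F$ in $Q$. By concavity, $Q$ maximizes $\mathcal F(\cdot,w)$ over $\|Q\|\le1$ if and only if $\langle Q,\widehat L\rangle=\|\widehat L\|_*$. In that case $\widehat L=SQ$ with $S=(\widehat L\widehat L^\top)^{1/2}$, so

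$$X=SQ_1+GQ_1W,\qquad V^\top\Xi=Q_1^\top X=Q_1^\top SQ_1+Z^\top ZW. \tag{5}$$

A *box* is a set $[a,b]^{\mathcal I}$ with $0\le a\le b\le3a$. By the minimax theorem, $\mathcal F$ has a saddle point over each box, maximizing in $Q$ and minimizing in $w$. At a saddle point,

$$\|z_j\|<\lambda\ \Rightarrow\ w_j=a,\qquad\quad \|z_j\|>\lambda\ \Rightarrow\ w_j=b. \tag{6}$$

The first lemma shows that the problem is strongly concave in $V$, however degenerate $\Sigma$ is.

**Lemma 3.1.** *If $w$ lies in a box and $Q$ maximizes $\mathcal F(\cdot,w)$, then for all $\|Q'\|\le1$,*

$$\mathcal F(Q,w)-\mathcal F(Q',w)\gtrsim\sigma\|V-V'\|_F^2. \tag{7}$$

*All saddle points over a given box share the same $V$ and $Z$, and these are $O(1/\sigma)$-Lipschitz functions of $\Xi$. Under the second alternative in (a4), the whole matrix $D^\top Q$ is unique and $O(1/\sigma)$-Lipschitz in $(\Xi_0,\Xi)$.*

*Proof.* Let $\Delta=Q-Q'$. Since $\langle\widehat L,Q\rangle=\operatorname{tr}S$ and $Q'Q'^\top\preceq I$,

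$$\operatorname{tr}(S\Delta\Delta^\top)\le2\operatorname{tr}S-2\langle SQ,Q'\rangle=2\langle\widehat L,\Delta\rangle .$$

Expanding the quadratic $\mathcal F(\cdot,w)$, with $w_j=0$ for inliers, gives

$$\mathcal F(Q,w)-\mathcal F(Q',w)\ge\frac12\sum_{j=1}^n\Delta_j^\top(S+w_jG)\Delta_j. \tag{8}$$

By operator monotonicity of the square root and (a1),

$$S\succeq(YY^\top)^{1/2}\succeq c\sqrt n\,\Sigma^{1/2}\succeq c\sqrt n\,(\Sigma')^{1/2}\succeq c\sigma\Sigma'. \tag{9}$$

Next let $h\ge0$ be the largest number with $S\succeq hG$. By maximality, some $v$ has $Sv=hGv$ and $Gv\ne0$. By (5), $X^\top v=(hI+W)Q_1^\top Gv$. Hence

$$\sqrt n\,\|D^\top v\|\lesssim\|X^\top v\|\le(h+b)\|D\|\,\|D^\top v\|,$$

so $h+b\gtrsim\sigma$. As $b\le3a$, we get $S+aG\succeq(h+a)G\succeq c\sigma G$. Averaging this with (9) gives $S+aG\succeq c\sigma\Sigma_1$, and (8) yields (7).

Now let $(Q,w)$ and $(Q',w')$ be saddle points for inputs $\Xi$ and $\Xi'$, with Lagrangians $\mathcal F$ and $\mathcal F'$. By (7) and the minimality of $w$ and $w'$, both

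$$\mathcal F(Q,w')-\mathcal F(Q',w)\qquad\text{and}\qquad\mathcal F'(Q',w)-\mathcal F'(Q,w')$$

are $\gtrsim\sigma\|V-V'\|_F^2$. Their sum is $\langle V-V',\Xi-\Xi'\rangle$. This proves the Lipschitz bound, and taking $\Xi'=\Xi$ proves uniqueness.

Under the second alternative in (a4), the chain (9) also gives $S\succeq c\sigma\Sigma$. The same argument then applies to $[\Sigma^{1/2}Q_0,V]$, of which $D^\top Q$ is a $\sqrt\kappa$-Lipschitz function. ∎

By uniqueness, permuting the columns of $\Xi$ permutes those of $V$ and $Z$ in the same way. We use this exchangeability throughout.

For a scalar $u\ge0$, let $Q^u,V^u,Z^u$ belong to the one-point box $w=u\mathbf1$. Put $\rho(u)=(\mathbb E\|z_j^u\|^2)^{1/2}\le k^{-1/2}$. Adding (7) for $u$ and for $u'$ gives

$$\sigma\|Z^u-Z^{u'}\|_F^2\lesssim|u-u'|\,\big|\|Z^u\|_F^2-\|Z^{u'}\|_F^2\big|\le2|u-u'|\,\|Z^u-Z^{u'}\|_F .$$

Therefore

$$|\rho(u)-\rho(u')|\lesssim\frac{|u-u'|}{\sigma\sqrt n}. \tag{10}$$

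For each fixed $u$, (4) gives w.h.p.

$$\max_{j\in\mathcal I}\big|\|z_j^u\|-\rho(u)\big|\lesssim\frac{\eta}{\sqrt n}. \tag{11}$$

We may take $Q^0=(MM^\top)^{-1/2}M$, so that $\|z_j^0\|=\pi_j$. Thus $\lambda_+$ and all outlier scores are within $O(\eta/\sqrt n)$ of $\rho(0)$.

The multipliers need not be unique, so concentration does not apply to them directly. The next lemma recovers their differences from quantities that do concentrate.

**Lemma 3.2.** *There is a constant $K$ with the following property. Let $\lambda\ge\lambda_-$ and $a\ge K\eta\sigma$. Then w.h.p. every saddle point over $[a,3a]^{\mathcal I}$ satisfies $\max_jw_j-\min_jw_j<a/2$.*

*Proof.* Let $\zeta=(\mathbb E\|z_j\|^2)^{1/2}\le k^{-1/2}$ for this box. If $\zeta<\lambda/2$, then (4) gives $\|z_j\|<\lambda$ for all $j$, and $w=a\mathbf1$ by (6). So assume $\zeta\ge\lambda/2$, and label the outliers $1,\dots,k$.

Put $H=Z^\top Z$ and $A=V^\top\Xi-\Xi^\top V$. The term $Q_1^\top SQ_1$ in (5) is symmetric, so

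$$A_{ij}=(w_j-w_i)H_{ij}. \tag{12}$$

For $j\ne l$ define the overlap

$$o_{jl}=\Big(\sum_{i\ne j,l}\min(H_{ij}^2,H_{il}^2)\Big)^{1/2}.$$

Since $|w_j-w_l|\le|w_j-w_i|+|w_l-w_i|$ for every $i$, (12) implies

$$|w_j-w_l|\,o_{jl}\le\|Ae_j\|+\|Ae_l\|. \tag{13}$$

*Step 1: all overlaps are large.* Let $\beta=1/(\sigma\sqrt n)$. Since $\operatorname{rank}H\le s$,

$$\mathbb E\|H\|_F^2\ge\mathbb E(\operatorname{tr}H)^2/s\ge k^2\zeta^4/s .$$

The diagonal contributes at most $k(\zeta+O(1/\sigma))^4\le\frac32k\zeta^4$, and $k\ge2s$. Hence $\mathbb EH_{12}^2\ge\zeta^4/(4s)\gtrsim\beta^2$. Conversely, $\|H\|_F^2\lesssim1/s$ gives $\mathbb EH_{12}^2\lesssim\beta^2$.

Project $z_1$ and $z_2$ onto the ball of radius $2\zeta$. By (4) this changes them with probability $O(n^{-20})$. The inner product of the projected vectors is $O(\beta)$-Lipschitz and has magnitude at most $|H_{12}|\le1$. Since $\beta^6\ge n^{-9}$, it follows that $\mathbb EH_{12}^6\lesssim\beta^6$.

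The variables $x_j=H_{1j}^2$, $j\ge2$, are exchangeable. Jensen's inequality for their average gives

$$(\mathbb Ex_2)^2\le\mathbb Ex_2x_3+\frac{\mathbb Ex_2^2}{k-1},$$

so $\mathbb Ex_2x_3\gtrsim\beta^4$. By Cauchy–Schwarz,

$$(\mathbb Ex_2x_3)^2\le\mathbb E\min(x_2,x_3)\cdot\mathbb E\max(x_2,x_3)^3 .$$

Thus $\mathbb E\min(x_2,x_3)\gtrsim\beta^2$, and $\mathbb Eo_{jl}^2\gtrsim k\beta^2\gtrsim\sigma^{-2}$.

The matrix $H$, and hence $o_{jl}$, is $O(1/(\sigma\sqrt s))$-Lipschitz. By (4) and $\eta\le c_0$, w.h.p.

$$o_{jl}\gtrsim1/\sigma\qquad\text{for all }j\ne l. \tag{14}$$

*Step 2: all columns of $A$ are small.* Choose $u\in[a,3a]$ as follows. Take $u=a$ if $\rho(a)\le\lambda$. Otherwise take $u=3a$ if $\rho(3a)\ge\lambda$. In the remaining case use (10) to solve $\rho(u)=\lambda$. In every case,

$$(u'-u)\big(\rho(u)^2-\lambda^2\big)\le0\qquad\text{for all }u'\in[a,3a].$$

The saddle property gives $\mathcal F(Q,u\mathbf1)\ge\mathcal F(Q,w)\ge\mathcal F(Q^u,w)$. Applying (7) at $Q^u$,

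$$\begin{aligned}
\sigma\|V-V^u\|_F^2&\lesssim\mathcal F(Q^u,u\mathbf1)-\mathcal F(Q^u,w)\\
&=\frac12\sum_j(w_j-u)\big(\|z_j^u\|^2-\lambda^2\big)\le a\sum_j\big|\|z_j^u\|^2-\rho(u)^2\big| .
\end{aligned}$$

By Cauchy–Schwarz, each term of the last sum has expectation $O(1/(\sigma\sqrt n))$. With $\omega=a/\sigma$, we obtain $\mathbb E\|V-V^u\|_F^2\lesssim\omega/\sqrt s\le\omega\eta$.

By (12), $(V^u)^\top\Xi$ is symmetric. Hence $\|A\|_F\le2\|\Xi\|\,\|V-V^u\|_F$, and exchangeability gives $\mathbb E\|Ae_j\|^2\lesssim\omega\eta$. The Lipschitz constant of $A$ is $O(\sqrt n/\sigma+s^{-1/2})=O(s^{-1/2})$. By (4), w.h.p. for all $j$,

$$\|Ae_j\|\lesssim\sqrt{\omega\eta}+\eta\lesssim\omega/\sqrt K .$$

Together with (13) and (14), this gives $|w_j-w_l|\lesssim a/\sqrt K$. The bound holds for every saddle point, since they all share $A$ and $H$. Taking $K$ large proves the lemma. ∎

We now remove the box constraint.

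**Lemma 3.3.** *W.h.p. the following holds. If $\lambda_-\le\lambda\le\lambda_+-\delta$, then there is $Q$ with $\|Q\|\le1$ such that*

*(q1) $\|z_j\|=\lambda$ for all $j\in\mathcal I$;*

*(q2) the set $\mathcal W=\{w\ge0:\ Q\text{ maximizes }\mathcal F(\cdot,w)\}$ is nonempty, and all its elements are strictly positive in every coordinate.*

*Moreover, $Q$ belongs to a saddle point over one of $O(\log n)$ boxes fixed in advance.*

*Proof.* For $K_0$ large, (11) lets us assume $\lambda\le\rho(0)-\delta/2$, since otherwise the hypothesis fails w.h.p. Put $a_\ell=2^\ell K\eta\sigma$ and $\mathcal B_\ell=[a_\ell,3a_\ell]^{\mathcal I}$ for $0\le\ell\le\ell_*$, where $\ell_*$ is the first index with $a_{\ell_*}\ge n^3$. W.h.p. Lemma 3.2 holds for all these boxes.

*The extreme boxes.* By (10) and (11),

$$\|z_j^{3a_0}\|\ge\rho(0)-O(K\eta/\sqrt n)>\lambda\qquad\text{for all }j,$$

provided $K_0$ is large compared with $K$. So $(Q^{3a_0},3a_0\mathbf1)$ is a saddle point over $\mathcal B_0$. By uniqueness of $Z$, every saddle point over $\mathcal B_0$ has all $\|z_j\|>\lambda$, and so $w=3a_0\mathbf1$.

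For any $w\ge0$ and any maximizer $Q$, the trace of the second identity in (5) gives

$$\sum_jw_j\|z_j\|^2\le\|X\|_*\lesssim n^{3/2}. \tag{15}$$

Thus $w_j\ge n^3$ forces $\|z_j\|<\lambda$. Every saddle point over $\mathcal B_{\ell_*}$ therefore has $w=a_{\ell_*}\mathbf1$.

*An interior multiplier.* Pick a saddle point $(Q^{(\ell)},w^{(\ell)})$ over each box. Suppose that no $w^{(\ell)}$ is interior to its box. Then for some $\ell$, the vector $w^{(\ell)}$ has a coordinate equal to $3a_\ell$, and $w^{(\ell+1)}$ has a coordinate equal to $a_{\ell+1}=2a_\ell$. By Lemma 3.2,

$$w^{(\ell)}\in(2.5a_\ell,\,3a_\ell]^{\mathcal I},\qquad w^{(\ell+1)}\in[2a_\ell,\,3a_\ell)^{\mathcal I}.$$

Both vectors lie in both boxes, and each minimizes $\max_Q\mathcal F(Q,\cdot)$ over its own box. So $w^{(\ell)}$ also minimizes it over $\mathcal B_{\ell+1}$. Then $(Q^{(\ell+1)},w^{(\ell)})$ is a saddle point over $\mathcal B_{\ell+1}$ whose multiplier is interior.

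In all cases, then, some box has a saddle point $(Q,w^*)$ with $w^*$ interior. By (6), this $Q$ satisfies (q1).

*Positivity.* The set $\mathcal W$ is convex because $\mathcal F$ is affine in $w$. Consider the closed set

$$\mathcal S=\{w:\ \min_jw_j\ge a_0,\ \ \max_jw_j\le\tfrac32\min_jw_j\}.$$

By Lemma 3.2, $w^*\in\mathcal W\cap\mathcal S$. Take any $w\in\mathcal W\cap\mathcal S$. By (15) and (q1), its coordinates are below $n^3$. So $a_\ell\le\min_jw_j<2a_\ell$ for some $\ell\le\ell_*$, and then $w\in\mathcal B_\ell$.

By (q1), $\mathcal F(Q,\cdot)$ is constant, so $(Q,w)$ is a saddle point over $\mathcal B_\ell$. This excludes $\ell=0$, and Lemma 3.2 gives $\max_jw_j<\frac32\min_jw_j$. Hence $w$ is interior to $\mathcal S$.

Thus $\mathcal W\cap\mathcal S$ is nonempty, open and closed in the connected set $\mathcal W$. It follows that $\mathcal W\subseteq\mathcal S$, which proves (q2). ∎

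**Proof of (i).** Take $Q$ from Lemma 3.3. By (q1),

$$\|D^\top Q_0\|_F^2\le1-k\lambda^2\le n_L/n .$$

So the root mean square of $\|D^\top q_i\|$ over the inlier columns $q_i$ of $Q$ is at most $\lambda_-$. We claim that w.h.p. $Q$ can be chosen with

$$\max_{i\notin\mathcal I}\|D^\top q_i\|\le\lambda_-+O(\eta/\sqrt n)<\lambda. \tag{16}$$

Suppose first that $\Xi_0$ is Gaussian. Let $R$ be an independent Haar orthogonal matrix. Then $[YR,X]$ has the same law as $M$ and the same $\lambda_+$. The matrix $[Q_0R,Q_1]$ satisfies (q1) and (q2) for these data. Given $M$, the vector $Re_i$ is uniform on the sphere, and $\|D^\top Q_0\|\lesssim s^{-1/2}$. Concentration on the sphere [13] gives (16).

Under the second alternative in (a4), condition on $X$. For each box $\mathcal B_\ell$, Lemma 3.1 shows that the inlier norms $\|D^\top q_i\|$ are exchangeable and $O(1/\sigma)$-Lipschitz in $\Xi_0$. By (4) they all lie within $O(\eta/\sqrt n)$ of one another, which again gives (16).

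Every column of $D^\top Q$ now has norm at most $\lambda$. Hence, for all $C$,

$$\|M-DC\|_*+\lambda\|C\|_{1,2}\ge\langle Q,M-DC\rangle+\langle D^\top Q,C\rangle=\langle Q,M\rangle .$$

By (16) and (q1), equality holds exactly when $C=[0,\ ZW]$ for some $w\ge0$ and $\langle Q,M-DC\rangle=\|M-DC\|_*$. The last condition says that $w\in\mathcal W$. By (q2) the bound is attained, and every minimizer has column support $\mathcal I$. Finally, $\operatorname{range}Y=\operatorname{range}\Sigma=\mathcal U$ by (r1).

**Proof of (ii).** By (11), $\pi_j<\lambda$ for all $j\in\mathcal I$. If $C$ has columns $c_j$ and support $\mathcal I$, pairing with $Q^0$ bounds its objective value below by

$$\|M\|_*+\sum_{j\in\mathcal I}(\lambda-\pi_j)\|c_j\| .$$

This exceeds the value at $C=0$.

**Proof of (iii).** For any minimizer $\widehat C$, the optimality conditions give a subgradient $Q$ of the nuclear norm at $M-D\widehat C$ with all $\|D^\top q_j\|\le\lambda$. Suppose $\operatorname{csupp}(\widehat C)=\mathcal I$. Then the range of $M-D\widehat C$ contains $\mathcal U\supseteq\operatorname{range}D$, so $QQ^\top D=D$. Hence $1=\|D^\top Q\|_F^2\le n\lambda^2$, a contradiction. ∎

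## 4. TARGET DETECTION AT EQUAL ENERGY

We now evaluate $\lambda_+$ in a model where inliers and outliers have the same expected energy. The columns are independent Gaussians with

$$\operatorname{tr}\Sigma=1,\qquad\Sigma_1=(1-\theta)\Sigma+\theta G,\qquad \kappa^{-1}\le\theta\le1. \tag{17}$$

This is (3) with $\Sigma'=(1-\theta)\Sigma$ and $\Gamma=\theta I$. In imaging terms, a target replaces a fraction $\theta$ of the background energy of a pixel. Put

$$\varepsilon=k/n,\qquad T=(1-\varepsilon\theta)\Sigma+\varepsilon\theta G,\qquad\gamma=\|\Sigma-G\|_* .$$

If $\gamma=0$, the two classes have the same law. We say that *DOP succeeds* if every minimizer of (2) at $\lambda=\lambda_-+\delta$ has column support $\mathcal I$.

### 4.1. Phase Transition

**Theorem 4.1.** *Assume (17), (a1), (a2) and $\eta\le c_0$. The following statements hold w.h.p.*

*(a) If $p\le cn$, then*

$$n\lambda_+^2=\Big(1+O\big(\sqrt{p/n}\big)\Big)\Big(1+\theta(1-\varepsilon)(1-\varepsilon\theta)\,\big\|T^{-1/4}(G-\Sigma)T^{-1/4}\big\|_F^2\Big). \tag{18}$$

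*DOP succeeds if $\gamma^2\ge K_1\big(\eta+\sqrt{p/n}\big)$.*

*(b) If $D$ is a tight frame, that is, $G=I/p$, then DOP succeeds if $\gamma^2\ge K_1\sqrt{\log n/p}$.*

*(c) If $G\preceq\kappa\Sigma$ and $\|\Sigma\|\le\kappa/p$, both success statements remain true when every column of $M$ is first scaled to unit length.*

Part (c) allows the columns to carry arbitrary positive amplitudes, even adversarial ones, since normalization removes them.

Part (a) covers the synthetic ensemble of [1] before column normalization. There $\theta=1$, and $\Sigma$ and $G$ are independent normalized Wishart matrices. Take $r=n_1$ and $d$ proportional to $n_1$. By the Marchenko–Pastur law, the top half of the eigenvectors of $\Sigma$ carries at least $\frac12+c$ of its trace. The same subspace carries $\frac12+o(1)$ of the trace of $G$, so $\gamma\gtrsim1$. Hence DOP is exact at full rank for thin and fat dictionaries and any fixed outlier fraction, once $n/n_1$ is a large enough constant.

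*Proof.* By Theorem 3.1, success follows from $\sqrt n\,\lambda_+\ge1+2K_0\eta$.

(a) For some $\tau\lesssim\sqrt{p/n}$, w.h.p. $XX^\top$ lies between $(1\pm\tau)k\Sigma_1$ and $\widehat T=MM^\top/n$ lies between $(1\pm\tau)T$ in the semidefinite order [13]. Put $B=\widehat T^{-1/2}G\widehat T^{-1/2}$. Then

$$n\lambda_+^2=\operatorname{tr}(BXX^\top)/k=(1+O(\tau))\operatorname{tr}(B\Sigma_1).$$

We have $\Sigma_1=(1-\alpha)T+\alpha G$ with $\alpha=\theta(1-\varepsilon)/(1-\varepsilon\theta)\in[0,1]$. Since $\operatorname{tr}(B\widehat T)=1$, we get $\operatorname{tr}(BT)=1+O(\tau)$. Operator monotonicity of the square root gives

$$\operatorname{tr}(BG)=\|D^\top\widehat T^{-1/2}D\|_F^2=(1+O(\tau))\,\|D^\top T^{-1/2}D\|_F^2 .$$

Because $\operatorname{tr}G=\operatorname{tr}T=1$,

$$\|D^\top T^{-1/2}D\|_F^2=1+\|T^{-1/4}(G-T)T^{-1/4}\|_F^2 .$$

Substituting $G-T=(1-\varepsilon\theta)(G-\Sigma)$ proves (18).

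Hölder's inequality for Schatten norms, with exponents $4,2,4$, gives $\gamma\le\|T^{-1/4}(G-\Sigma)T^{-1/4}\|_F$. So $n\lambda_+^2\ge1+c\gamma^2-O(\tau)$. Since $\gamma\le2$, the assumed lower bound on $\gamma^2$ forces $p\le cn$, and success follows.

(b) Work in an eigenbasis of $\Sigma$. The rows $b_i^\top$ of $\sqrt p\,M$ are independent. Row $i$ has variance $x_i$ on the inliers and $x_i'=\theta+(1-\theta)x_i$ on the outliers, where the $x_i$ are the eigenvalues of $p\Sigma$.

Let $\Pi$ be the coordinate projector onto $\mathcal I$, and let $N_i$ project onto the orthogonal complement of the rows other than $i$. Row $i$ of $(MM^\top)^{-1}M$ is proportional to $b_i^\top N_i$. So the total leverage of the outliers is

$$\Lambda:=pk\lambda_+^2=\operatorname{tr}\big((MM^\top)^{-1}M\Pi M^\top\big)=\sum_{i=1}^p\frac{b_i^\top N_i\Pi b_i}{b_i^\top N_ib_i}.$$

Put $t=(k-\Lambda)/(n-p)$. Since $0\le\Lambda\le p$, (a2) gives $\min(t,1-t)\ge1/(2\kappa)$. The projector $N_i$ differs by rank one from the projector onto $\ker M$. Thus

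$$\operatorname{tr}(N_i\Pi)=t(n-p)+O(1),\qquad\operatorname{tr}\big(N_i(I-\Pi)\big)=(1-t)(n-p)+O(1).$$

Condition on the other rows and apply the Hanson–Wright inequality [13]. W.h.p., for every $i$, both quadratic forms are within $O\big((x_i+x_i')\sqrt{n\log n}\big)$ of their conditional means. Therefore

$$\frac\Lambda p=\frac tp\sum_i\frac{x_i'}{y_i}+O\Big(\sqrt{\tfrac{\log n}n}\Big),\qquad y_i=tx_i'+(1-t)x_i=t\theta+(1-t\theta)x_i .$$

Now $x_i'=\alpha'+(1-\alpha')y_i$ with $\alpha'=\theta(1-t)/(1-t\theta)\gtrsim1$. The $y_i$ have average $1$, so by Cauchy–Schwarz

$$\frac1p\sum_i\frac1{y_i}-1=\frac1p\sum_i\frac{(y_i-1)^2}{y_i}\ge\Big(\frac1p\sum_i|y_i-1|\Big)^2=(1-t\theta)^2\gamma^2 .$$

Hence $\Lambda/p-t\ge c\gamma^2-O(\eta)$. The definition of $t$ gives $\Lambda/p-\varepsilon=(1-p/n)(\Lambda/p-t)$. So $n\lambda_+^2=\Lambda/(p\varepsilon)\ge1+c\gamma^2-O(\eta)$, and here $\eta=\sqrt{\log n/p}$.

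(c) Normalization replaces each column $\xi_j$ of $[\Xi_0,\Xi]$ by $\xi_j/\|m_j\|$. With probability $1-O(n^{-10})$, both blocks satisfy (r1), every $\|\xi_j\|\le2\sqrt p$, and every $\|m_j\|=1+O(\sqrt{\log n/p})$. On this event the replacement is $O(1)$-Lipschitz, because $\|\Sigma\|,\|\Sigma_1\|\lesssim1/p$.

The normalized blocks are therefore independent and regular, with a larger $\kappa$, and Theorem 3.1 applies through the second alternative in (a4). The replacement moves $[\Xi_0,\Xi]$ by $O(\sqrt{n\log n})$ in Frobenius norm. By Lemma 3.1 it changes $\sqrt n\,\lambda_+=\|Z^0\|_F/\sqrt\varepsilon$ by $O(\eta)$, which is absorbed into $K_1$. ∎

### 4.2. Optimality

**Theorem 4.2.** *Let $G=I/p$ with $p$ even and $4\le p\le n$, and let $0<\gamma\le\frac12$ and $1\le k<n$. For every estimator of $\mathcal I$ in model (17), there are a covariance $\Sigma$ with eigenvalues $(1\pm\gamma)/p$ and a set $\mathcal I$ of size $k$ for which the probability of exact identification is at most*

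$$\frac{O(n\gamma^4)+\log2}{\log(k+1)} .$$

These covariances have $\|\Sigma-G\|_*=\gamma$ and meet the covariance conditions of Theorem 4.1. So when $n$ is proportional to $p$ and (a2) holds, the threshold for exact identification is

$$\|\Sigma-G\|_*\asymp\Big(\frac{\log p}{p}\Big)^{1/4},$$

and DOP attains it. Taking $D$ proportional to the identity, the same is true of ordinary Outlier Pursuit.

*Proof.* Let $J_0=\operatorname{diag}(I_{p/2},-I_{p/2})$. Draw $\Sigma=(I+\gamma J)/p$, where $J=RJ_0R^\top$ and $R$ is Haar on $SO(p)$.

It suffices to treat $\theta=1$ while giving the estimator $n$ extra labelled inliers $Y'$. Indeed, $\sqrt\theta M+\sqrt{1-\theta}\,Y'$ then simulates any $\theta$. Also reveal $n_L-1$ of the original inliers. One inlier remains, at a uniformly random position among $k+1$ columns. The number of labelled inliers is $t=n+n_L-1\le2n$.

Let $\nu=\mathcal N(0,G)$, let $\mu_t$ be the law of $t$ inliers averaged over $J$, and put $\mathcal K_t=\mathrm{KL}(\mu_t\,\|\,\nu^{\otimes t})$. Each of the $k+1$ hypotheses has divergence $\mathcal K_{t+1}-\mathcal K_t$ from $\mu_t\otimes\nu^{\otimes(k+1)}$.

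This increment is the expected divergence from $\nu$ of the conditional law of one inlier given $t$ others. By exchangeability and convexity it is nondecreasing in $t$, so it is at most $\mathcal K_{3n}/n$. By Fano's inequality, it remains to show $\mathcal K_{3n}\lesssim n^2\gamma^4$.

Jensen's inequality, a Gaussian integral and rotation invariance give

$$\mathcal K_{3n}\le\log\int\Big(\frac{d\mu_{3n}}{d\nu^{\otimes3n}}\Big)^2d\nu^{\otimes3n}=\log\mathbb Ee^{3nF/2},\qquad F=-\log\det(I-\gamma^2J_0J).$$

Since $-J$ has the same law as $J$, and $J_0J$ is orthogonal,

$$\mathbb EF=-\tfrac12\,\mathbb E\log\det\big(I-\gamma^4(J_0J)^2\big)\le p\gamma^4 .$$

Differentiation shows that $F$ is $O(\gamma^2\sqrt p)$-Lipschitz in $R$. Every Lipschitz function on $SO(p)$ satisfies $\log\mathbb Ee^{u(F-\mathbb EF)}\lesssim u^2\operatorname{Lip}(F)^2/p$ for all real $u$ [14]. Therefore $\mathcal K_{3n}\lesssim np\gamma^4+n^2\gamma^4\lesssim n^2\gamma^4$. ∎

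## 5. DISCUSSION

The nuclear norm in (2) is usually justified as a surrogate for rank. The results above show that it also compares the covariance of the data with that of the dictionary, and that this comparison alone suffices for exact identification. The threshold is the same for every regular distribution allowed by (a4), once it is expressed through the scores.

The results have three limits. The outliers are random, whereas [1, 2] give deterministic guarantees at low rank. Each class must contain at least $2p$ columns and a constant fraction of the data, and the dictionary must have rank at least a large multiple of $\log n$. Normalized and non-Gaussian inliers are covered only under the second alternative in (a4). The exact lower endpoint when $\operatorname{range}(D)\not\subseteq\mathcal U$ remains open.
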